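\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ml}{\mathscr{L}}
\newcommand{\md}{\mathscr{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\objec}{\mathsf{Obj}}
\newcommand{\ttt}{\mathcal{T}}
\newcommand{\hatt}{\hat{\mathcal{T}}}
\newcommand{\ccc}{\mathcal{C}}
\newcommand{\hd}{\hat d_{\max}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of consistency for\\ regularized Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joseph and Yu showed that spectral clustering with a large regularization parameter recovers the blocks of a stochastic block model, with no assumption on the minimum degree and with blocks of possibly very different sizes. We give a short, self-contained proof of their main theorem. The proof never compares the sample Laplacian with the population Laplacian. The eigenvector equation alone shows that the leading sample eigenvectors are nearly constant on the blocks, and an identity for the rows of two projection matrices turns this into a bound on the clustering error. The only random quantity to be controlled is the norm of the centered adjacency matrix, for which a crude count of walks is enough. As a byproduct, the growth condition on the regularization parameter is weakened.
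\end{abstract}

\section{Introduction}

Spectral clustering finds communities in a network by running $K$-means on the leading eigenvectors of a graph Laplacian. It can fail when some nodes have small degree, and Amini et al.\ \cite{amini} proposed to repair this by adding a constant $\tau/n$ to every entry of the adjacency matrix. The main theorem of Joseph and Yu \cite[Theorem 5]{jy} justifies this regularized spectral clustering (RSC) procedure under the stochastic block model (SBM). It determines the order of an error parameter $\delta_n$, defined as a limit for $\tau\to\infty$, and shows that RSC with large $\tau$ is consistent whenever $\delta_n\to0$.

The consistency proof in \cite{jy} has three stages. Large deviation bounds for the degrees and a matrix concentration inequality \cite{oliveira}, \cite{mackey} show that the regularized Laplacian concentrates. The Davis-Kahan theorem \cite{dk} then places the sample eigenvectors near suitably aligned population eigenvectors. Finally, the distances between the population cluster centers are computed and inserted in the center separation theorem of Awasthi and Sheffet \cite{as}.

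We know of no other proof of the full theorem. The closest later analyses are sharper in various respects, but keep these three stages. Lei and Rinaldo \cite{lr} and Zhou and Amini \cite{za} treat algorithms based on the adjacency matrix. Le, Levina and Vershynin \cite{llv} prove optimal concentration of the regularized Laplacian by Grothendieck-Pietsch factorization. Su, Wang and Zhang \cite{swz} obtain exact recovery with RSC for blocks of comparable sizes.

Here we prove the theorem of \cite{jy} in full, replacing each stage with an elementary argument.

\begin{enumerate}[(a)]
\item Rearranging the eigenvector equation writes each leading sample eigenvector as a vector that is constant on the blocks, plus two small terms (Lemma \ref{lem:vec}). Concentration of the Laplacian, the population eigenvectors, their alignment and the Davis-Kahan theorem are no longer needed.
\item The $K$-means step is analyzed without cluster centers (Lemma \ref{lem:km}). For each block, one row of a difference of projections identifies the matching estimated cluster and counts both the missing and the intruding nodes.
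\item The resulting error bound is deterministic, and depends on the graph only through the norm of the centered adjacency matrix (Corollary \ref{cor:det}). No tail bound for the degrees is needed. The only probabilistic step is one application of Markov's inequality (Theorem \ref{thm:conc}).
\end{enumerate}

Several ideas are borrowed. Step (a) is a residual argument of the kind that underlies \cite{dk}, in a setting where it takes one line. In (b), the description of $K$-means through projections is due to Zha et al.\ \cite{zha} and Bach and Jordan \cite{bj}. That nearby projections come from nearby partitions was shown by Meil\u{a} \cite{meila} and, cluster by cluster, by Sinop \cite{sinop}. Reading a cluster off one good column of a projection appears in Cole, Friedland and Reyzin \cite{cfr}. The bound in (c) is known \cite{oliveira}, and our proof of it is a crude form of the walk count of F\"uredi and Koml\'os \cite{fk}. From \cite{jy} we keep the device of estimating an eigen gap by the trace of an inverse, computed with the Sherman-Morrison formula. Our contribution is the shorter route to the theorem.

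The paper is arranged as follows. Subsection \ref{sec:rsc} recalls the algorithm. Section \ref{sec:sbm} describes the model and carries out (a) and (b). Section \ref{sec:main} states the bound in (c) and the main theorem, which are proved in Appendices \ref{app:conc} and \ref{app:main}.

\subsection{Regularized spectral clustering}\label{sec:rsc}

Let $A$ be the symmetric $0$--$1$ adjacency matrix of a graph on $n$ nodes. Write $\hat d_i=\sum_jA_{ij}$ for the degrees and $\hd$ for the largest of them. With $J=\one\one'/n$ and $\tau>0$, put
\[
A_\tau=A+\tau J,\qquad D_\tau=\diag(\hat d_i+\tau),\qquad L_\tau=D_\tau^{-1/2}A_\tau D_\tau^{-1/2}.
\]

\begin{algorithm}
\begin{algorithmic}
\State \textbf{Input:} $L_\tau$ and the number of clusters $K$.
\State \textbf{Step 1:} Form an $n\times K$ matrix $V_\tau$ whose columns are orthonormal eigenvectors for the $K$ largest eigenvalues of $L_\tau$.
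\State \textbf{Step 2:} Apply $K$-means to the rows $x_1,\ldots,x_n$ of $V_\tau$, and return the resulting partition $\hatt=\{\hat T_1,\ldots,\hat T_K\}$ of the nodes.
\end{algorithmic}
\caption{RSC-$\tau$ \cite{amini}}
\end{algorithm}

The $K$-means objective of a partition $\ttt=\{T_1,\ldots,T_K\}$ is
\[
\objec(\ttt)=\sum_k\sum_{i\in T_k}\|x_i-\bar x_{T_k}\|^2,
\]
where $\bar x_{T_k}$ is the mean of the rows in $T_k$. In Step 2 we allow any partition whose objective is within a fixed factor $\kappa\ge1$ of the minimum. This covers exact $K$-means, as well as the $10$-approximation in \cite[Theorem 3.1]{as}, the result invoked in \cite{jy}.

\section{The Stochastic Block Model}\label{sec:sbm}

Fix a partition $\ccc=\{C_1,\ldots,C_K\}$ of the nodes into blocks of sizes $n_k\ge1$. Let $w_k=n_k/n$, and let $Z$ be the $n\times K$ matrix whose columns are the indicators of the blocks. In the SBM \cite{holland} the entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with $\EE A=P=ZBZ'$. As in \cite[Section 3]{jy}, $K$ is fixed and
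\begin{equation}\label{eq:B}
B_{kk}=p_k,\qquad B_{kl}=q\quad(k\ne l),\qquad 0\le q<\min_kp_k .
\end{equation}
The quantities $n_k$, $p_k$ and $q$ may depend on $n$. We take $K\ge2$, since the case $K=1$ is trivial.

Let $d_i=\sum_jP_{ij}$ be the expected degrees and $d=\max_id_i$. The population matrices are
\[
P_\tau=P+\tau J,\qquad \md_\tau=\diag(d_i+\tau),\qquad \ml_\tau=\md_\tau^{-1/2}P_\tau\md_\tau^{-1/2}.
\]
Call a vector \emph{block-constant} if it is constant on each $C_k$. Rows of $P_\tau$ from the same block are equal, so $P_\tau y$ is block-constant for every $y$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $M'$ for the transpose, and $\lambda_K(M)$ for the $K$-th largest eigenvalue of a symmetric matrix $M$. The noise and the signal are measured by
\[
\eta=\|A-P\|,\qquad g_\tau=\lambda_K(P_\tau).
\]
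Here $g_\tau>0$, because $B$ is positive definite.

We use two textbook consequences of the Courant-Fischer formula \cite[Chapter 4]{hj}. Weyl's inequality gives $\lambda_K(A_\tau)\ge g_\tau-\eta$. Ostrowski's inequality says that if $\lambda_K(M)\ge0$ and $W$ is diagonal with entries in $[a,b]\subset(0,\infty)$, then
\begin{equation}\label{eq:scale}
\lambda_K(M)/b\ \le\ \lambda_K(W^{-1/2}MW^{-1/2})\ \le\ \lambda_K(M)/a .
\end{equation}
Indeed, the middle term is the maximum over $K$-dimensional subspaces of the minimum of $x'Mx/x'Wx$ on the subspace.

\subsection{The sample eigenvectors}

\begin{lem}\label{lem:vec}
Suppose that $\eta\le g_\tau/2$ and $\hd\le\tau$. Then each column of $V_\tau$ is within distance $4\eta/g_\tau+\hd/\tau$ of a block-constant vector.
\end{lem}

\begin{proof}
Let $v$ be a column of $V_\tau$ and $\mu$ its eigenvalue. The diagonal entries of $D_\tau$ lie in $[\tau,2\tau]$, so \eqref{eq:scale} gives $\tau\mu\ge(g_\tau-\eta)/2\ge g_\tau/4$. The diagonal matrix $S=(D_\tau/\tau)^{1/2}$ has diagonal entries in $[1,\,1+\hd/\tau]$. Hence $y=S^{-1}v/(\tau\mu)$ has norm at most $4/g_\tau$. The equation $L_\tau v=\mu v$ reads $A_\tau y=Sv$, that is,
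\[
v=P_\tau y+(A-P)y+(I-S)v .
\]
The first term is block-constant. The other two have norms at most $4\eta/g_\tau$ and $\hd/\tau$.
\end{proof}

\subsection{Cluster recovery from the $K$-means objective}

With $\triangle$ denoting symmetric difference, the \emph{clustering error} of \cite{jy} is
\[
\hat f=\min_\pi\max_k\frac{|C_k\,\triangle\,\hat T_{\pi(k)}|}{n_k},
\]
where $\pi$ ranges over the permutations of $\{1,\ldots,K\}$. The next lemma uses nothing about $V_\tau$ except that its columns are orthonormal.

\begin{lem}\label{lem:km}
We have $\hat f\le16\kappa\,\objec(\ccc)$ whenever the right side is less than $1$.
\end{lem}

\begin{proof}
For a partition $\ttt$ with at most $K$ nonempty parts, let $H_{\ttt}$ be the orthogonal projection that averages a vector over each part. Then $\objec(\ttt)=\|(I-H_{\ttt})V_\tau\|_F^2=K-\tr(H_{\ttt}V_\tau V_\tau')$, and so
\[
\|H_{\ttt}-V_\tau V_\tau'\|_F^2=\tr(H_{\ttt})+K-2\tr(H_{\ttt}V_\tau V_\tau')\le2\,\objec(\ttt).
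\]
Both $\ccc$ and $\hatt$ have objective at most $\kappa\,\objec(\ccc)$. By the triangle inequality,
\[
\|H_{\ccc}-H_{\hatt}\|_F^2\le\varepsilon,\qquad\text{where }\varepsilon=8\kappa\,\objec(\ccc)<1/2 .
\]
Fix $k$. For some $i\in C_k$, row $i$ of $H_{\ccc}-H_{\hatt}$ has squared norm at most $\varepsilon/n_k$. Let $T=\hat T_{\pi(k)}$ be the part containing $i$. That squared norm equals
\[
\left\|\frac{\one_{C_k}}{n_k}-\frac{\one_T}{|T|}\right\|^2
=\frac{|T|+n_k-2|C_k\cap T|}{n_k|T|}=\frac{|C_k\,\triangle\,T|}{n_k|T|}.
\]
Thus $|C_k\,\triangle\,T|\le\varepsilon|T|$, and in particular more than half of $T$ lies in $C_k$. It follows that $\pi$ is injective, hence a permutation, and that $|T|<2n_k$. Therefore $|C_k\,\triangle\,T|\le2\varepsilon n_k$.
\end{proof}

Together the two lemmas give an error bound that is valid for every graph.

\begin{cor}\label{cor:det}
For every $\tau>0$, the clustering error of RSC-$\tau$ satisfies
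\[
\hat f\le16\kappa K\left(\frac{4\eta}{g_\tau}+\frac{(\eta+\sqrt d\,)^2}{\tau}\right)^2
\]
whenever the right side is less than $1$.
\end{cor}

\begin{proof}
Let $e_i$ be the $i$-th coordinate vector. Since $A$ has $0$--$1$ entries and $\|Pe_i\|^2\le d_i\le d$, we have $\hat d_i=\|Ae_i\|^2\le(\eta+\sqrt d\,)^2$. The bracket is less than $1$, so the hypotheses of Lemma \ref{lem:vec} hold. Now $\objec(\ccc)$ is the sum of the squared distances from the $K$ columns of $V_\tau$ to the space of block-constant vectors. It is therefore at most $K(4\eta/g_\tau+\hd/\tau)^2$, and Lemma \ref{lem:km} applies.
\end{proof}

\section{Consistency through regularization}\label{sec:main}

To use Corollary \ref{cor:det} we need an upper bound on $\eta$ and a lower bound on $g_\tau$. The first is the following, which holds for any edge probability matrix $P$.

\begin{theorem}\label{thm:conc}
If $n\ge3$ and $d\ge2\log n$, then $\eta\le8\sqrt{d\log n}$ with probability at least $1-1/n$.
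\end{theorem}

The error parameter of \cite{jy} is
\begin{equation}\label{eq:delta}
\delta_n=\lim_{\tau\to\infty}\frac{\epsilon_{\tau,n}}{\lambda_K(\ml_\tau)},
\qquad\text{where }\ \epsilon_{\tau,n}=\frac{10\sqrt{d\log n}}{d+\tau/2}\ \text{ for }\tau>2d .
\end{equation}
There $\epsilon_{\tau,n}$ arises as a bound on $\|L_\tau-\ml_\tau\|$. For us it serves only to define $\delta_n$.

\begin{definition}
RSC-$\tau_n$ is \emph{consistent} if its clustering error $\hat f$ tends to $0$ in probability as $n\to\infty$.
\end{definition}

Put $\gamma_k=n_k(p_k-q)$ and
\[
m_1=\sum_k\frac{w_k}{\gamma_k},\qquad
\tilde m_1=\sum_k\frac1{\gamma_k},\qquad
m_2=\sum_k\frac{w_k}{\gamma_k^2},\qquad
R=\frac{\tilde m_1m_1-m_2}{m_1}.
\]
We can now state the main theorem.

\begin{theorem}\label{thm:main}
For the $K$-block SBM \eqref{eq:B}, the limit \eqref{eq:delta} exists and $\delta_n\asymp R\sqrt{d\log n}$. More precisely,
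\begin{equation}\label{eq:order}
\frac{20}{K}\,R\sqrt{d\log n}\ \le\ \delta_n\ \le\ 20\,R\sqrt{d\log n}.
\end{equation}
Suppose further that $\delta_n\to0$ and
\begin{equation}\label{eq:tau}
\frac{d\log n}{\tau_n}\to0 .
\end{equation}
Then RSC-$\tau_n$ is consistent. In fact, for all large $n$, with probability at least $1-1/n$,
\begin{equation}\label{eq:rate}
\hat f\le16\kappa K\left(5K\delta_n+\frac{81\,d\log n}{\tau_n}\right)^2 .
\end{equation}
\end{theorem}

\noindent\textbf{Remark:} Theorem 5 of \cite{jy} assumes that $(\sum_k1/w_k)\,d\log n/\tau_n\to0$. This implies \eqref{eq:tau}, so that theorem is contained in the one above. Like \cite{jy}, we allow loops. Deleting them changes $\eta$ by at most $1$, which affects only the constants in \eqref{eq:rate}.

\section{Discussion}

The proof shows directly why the minimum degree plays no role. The degrees enter Lemma \ref{lem:vec} only through $S$, and $S$ is close to the identity once $\tau$ dominates the largest degree.

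The logarithm in \eqref{eq:tau} is the price of bounding the degrees through $\eta$, and one further estimate removes it. We have $\EE e^{\hat d_i}=\prod_j(1+(e-1)P_{ij})\le e^{2d}$, so $\PP(\hd>3d)\le ne^{-d}\le1/n$ when $d\ge2\log n$. Using $\hd\le3d$ in the proof of Corollary \ref{cor:det} replaces the last term of \eqref{eq:rate} by $3d/\tau_n$, with probability at least $1-2/n$. Thus $\delta_n\to0$ and $d/\tau_n\to0$ already give consistency.

The argument is specific to large $\tau$. For small $\tau$ the matrix $S$ is far from the identity, and the Laplacian concentration bounds of \cite{jy} and \cite{llv} give information that ours does not. We have also not treated the separate result of \cite{jy} on weak clusters.

\appendix

\section{Concentration of the adjacency matrix}\label{app:conc}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Let $X=A-P$ and $h=\lceil\log n\rceil$, so that $h\le2\log n\le d$. We have
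\[
\EE\,\eta^{2h}\le\EE\tr(X^{2h})=\sum\EE\big[X_{i_0i_1}X_{i_1i_2}\cdots X_{i_{2h-1}i_0}\big],
\]
where the sum is over closed walks of length $2h$. Edges are unordered pairs of nodes, with loops allowed. By independence, a walk contributes zero if it uses some edge exactly once. Any other walk has $j\le h$ distinct edges. It contributes at most the product of the $P_{ab}$ over these edges, because $|\EE X_{ab}^r|\le\EE X_{ab}^2\le P_{ab}$ for $r\ge2$.

Number the edges of such a walk in order of first use. Its \emph{pattern} records, for each step, either that the edge is new or the number of the edge being repeated. There are at most $\binom{2h}{j}h^{2h-j}$ patterns with $j$ new steps. Given $i_0$ and the pattern, the walk is determined by the endpoints $b_1,\ldots,b_j$ of its new steps, and the node $a_r$ from which the $r$-th new step leaves depends only on $b_1,\ldots,b_{r-1}$. The rows of $P$ sum to at most $d$. So summing $\prod_rP_{a_rb_r}$ over $b_j$, then $b_{j-1}$, and so on, gives at most $d^j$. Since $h\le d$,
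\[
\EE\,\eta^{2h}\le n\sum_{j\le h}\binom{2h}{j}h^{2h-j}d^j\le n(4hd)^h .
\]
Markov's inequality gives $\PP(\eta>2e\sqrt{hd}\,)\le ne^{-2h}\le1/n$. Finally, $2e\sqrt{hd}\le8\sqrt{d\log n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Both assertions of the theorem follow from one estimate of $g_\tau$.

\begin{lem}\label{lem:gap}
For every $\tau>0$ we have $R/K\le1/g_\tau\le R\,(1+2d/\tau)$. Moreover, $dR\ge1$.
\end{lem}

\begin{proof}
Nodes in $C_k$ have expected degree $\gamma_k+nq$, so $\gamma_k\le d$. In the identity
\[
m_1R=\sum_k\sum_{l\ne k}\frac{w_k}{\gamma_k\gamma_l},
\]
using $\gamma_l\le d$ gives $d\,m_1R\ge m_1$, and using $\gamma_k\le d$ gives $d\,m_1R\ge\tilde m_1-m_1$. Hence $dR\ge1$ and $\tilde m_1\le2d\,m_1R$. Also $\tilde m_1\ge R$, by the definition of $R$.

The matrix $U=Z\diag(n_k^{-1/2})$ has orthonormal columns, and
\[
P_\tau=UGU',\qquad G=\diag(\gamma_k)+t\,ss',
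\]
where $t=\tau+nq$ and $s=(\sqrt{w_1},\ldots,\sqrt{w_K})'$. Thus $1/g_\tau$ is the largest eigenvalue of the positive definite matrix $G^{-1}$, and lies between $\tr(G^{-1})/K$ and $\tr(G^{-1})$. By the Sherman-Morrison formula,
\[
\tr(G^{-1})=\tilde m_1-\frac{t\,m_2}{1+t\,m_1}=\frac{\tilde m_1+t\,m_1R}{1+t\,m_1}.
\]
Since $R\le\tilde m_1\le2d\,m_1R$ and $t\ge\tau$, this lies between $R$ and $R(1+2d/\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $J$ is positive semidefinite, $g_\tau$ is nondecreasing in $\tau$. By Lemma \ref{lem:gap} its limit $g_\infty$ satisfies $R/K\le1/g_\infty\le R$. From \eqref{eq:scale},
\[
\frac{g_\tau}{\tau+d}\le\lambda_K(\ml_\tau)\le\frac{g_\tau}{\tau},
\]
so $\tau\lambda_K(\ml_\tau)\to g_\infty$. Also $\tau\epsilon_{\tau,n}\to20\sqrt{d\log n}$. Hence $\delta_n=20\sqrt{d\log n}/g_\infty$, which proves \eqref{eq:order}.

Now assume $\delta_n\to0$ and \eqref{eq:tau}. Since $dR\ge1$,
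\[
\sqrt{(\log n)/d}\ \le\ R\sqrt{d\log n}\ \le\ K\delta_n/20\ \to\ 0 .
\]
So for large $n$ we have $d\ge2\log n$. We also have $\tau_n\ge d$, and hence $1/g_{\tau_n}\le3R$ by Lemma \ref{lem:gap}. By Theorem \ref{thm:conc}, with probability at least $1-1/n$,
\[
\frac{4\eta}{g_{\tau_n}}\le96R\sqrt{d\log n}\le5K\delta_n
\qquad\text{and}\qquad
\frac{(\eta+\sqrt d\,)^2}{\tau_n}\le\frac{81\,d\log n}{\tau_n}.
\]
Both bounds tend to $0$. Corollary \ref{cor:det} therefore applies for large $n$ and gives \eqref{eq:rate}.
\end{proof}

\end{document}
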